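\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\grad}{grad}
\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qr}{Q_{\mathrm{reg}}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{pf}{Proof}
\begin{document}

\begin{frontmatter}
\title{Controllability in arbitrary time of a planar $n$-link inverted pendulum on a cart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a planar chain of $n$ mathematical pendulums attached to a cart which is driven by one horizontal force. For every $n$ and all positive masses and lengths, we prove that any state can be steered exactly to any other in any prescribed time, if no bound is imposed on the force. Viscous friction is allowed, and the cart can be kept in any open interval containing its initial and final positions. Without friction, and with unrestricted time and track, arbitrarily small forces suffice. For a pendulum driven instead by torques in fixed proportions with nonzero sum, the corresponding conclusions hold on an open dense set of states, and on all states when $n\le2$. This removes the restrictions on the parameters from a theorem of Caiado.
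\end{abstract}
\end{frontmatter}

\section{Introduction}

Pendulums on a cart are standard test cases of nonlinear control. For one link there are energy methods \cite{AF}, also on a restricted track \cite{TP}, studies of time optimal motions \cite{MBP} and reachability guarantees for swing-up \cite{Jaf}. A triple pendulum has been swung up experimentally \cite{GEK}. For any number of links, the controllability of the equations linearized at an equilibrium is analysed in \cite{BHB,LLM}.

The work closest to ours is that of Caiado \cite{Cai}. It uses Poisson stability and the Hermann--Nagano theorem to obtain global controllability of a double pendulum whose masses and lengths satisfy
\begin{equation}\label{eq:exc}
\frac{m_1}{m_2}\neq\frac{r_1(r_1\pm r_2)}{r_2^2-r_1(r_1\pm r_2)},
\qquad
\frac{m_1}{m_2}\neq\frac{r_2^2-r_1^2}{r_1^2}.
\end{equation}
In that result there is no friction, the transfer time is not prescribed, and the position and velocity of the cart are not part of the state. Poisson stability has also been applied to a two-link manipulator \cite{HRK} and to chains of particles \cite{Sar}. A general criterion for global controllability in small time was recently given by Beauchard and Pozzoli \cite{BP}. Among its hypotheses is that the flows of certain quadratic brackets can be approximated in small time in both directions; our argument does not go through this criterion.

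Our main result, Theorem \ref{thm:cart}, concerns a cart carrying any number of links, with arbitrary point masses, lengths and viscous friction. One unbounded force steers the whole state, cart included, between any two points in any given time, on any open interval of track containing both positions of the cart. In the frictionless case, on the whole line and in free time, the force can be taken arbitrarily small instead. We know of no earlier proof of global controllability for an arbitrary number of links, even in free time.

In the equations of \cite{Cai} the input acts through torques in constant proportions, whereas the torques produced by a moving cart depend on the angles. We therefore treat that model as well (Theorem \ref{thm:torque}). If the proportions have nonzero sum, both conclusions hold for every $n$ on an open dense set of states. For two links they hold everywhere, without \eqref{eq:exc}.

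Section 2 sets up the two models and Section 3 lists the classical facts that we need. In Section 4 we first reduce controllability to two rank conditions, by comparing fast motions with the motions of a weightless and frictionless system, and then verify these conditions. The last section discusses the size of the force and the role of the hypotheses.

\section{Inverted $n$-link pendulum on a cart}

Let $n\ge1$. The $i$th link is a massless rod of length $r_i>0$ ending in a bob of mass $m_i>0$, and $\theta_i\in\T=\R/2\pi\mathbb Z$ is its angle with the upward vertical. The pivot and the bobs are at
\[
P_0=(x,0),\qquad P_i=P_{i-1}+r_i\,e(\theta_i),\qquad e(\vartheta)=(\sin\vartheta,\cos\vartheta).
\]
As usual, collisions are ignored. Let $g>0$ be the acceleration of gravity, put $\mu_i=m_i+\dots+m_n$, and define
\begin{gather*}
M_{ij}(\theta)=\mu_{\max(i,j)}\,r_ir_j\cos(\theta_i-\theta_j),\\
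G(\theta)=\sum_{i=1}^n\mu_ir_i\sin\theta_i,\qquad
U(\theta)=g\sum_{i=1}^n\mu_ir_i\cos\theta_i .
\end{gather*}
Thus $M$ is the inertia matrix of the chain with fixed pivot and $U$ is the potential energy. Both models have the form
\begin{equation}\label{eq:EL}
\frac{d}{dt}\frac{\p K}{\p\dot q}-\frac{\p K}{\p q}+dU+D\dot q=u(t)\,\alpha,\qquad q\in Q.
\end{equation}
Here $K$ is the kinetic energy, $\alpha$ is a closed one-form, and $D$ is a constant symmetric positive semidefinite matrix, which accounts for viscous friction in the joints or on the track. Controls $u$ are piecewise continuous real functions. A state is a point $(q,\dot q)\in TQ$.

In the \emph{cart model} the pivot sits on a cart of mass $m_0>0$, pushed by the force $u$ along an open interval $I\subset\R$:
\[
Q=I\times\T^n,\qquad
K=\tfrac12(m_0+\mu_1)\dot x^2+\dot x\,dG(\dot\theta)+\tfrac12\dot\theta^TM\dot\theta,
\qquad \alpha=dx .
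\]
Trajectories are required to remain in $Q$. We may and do assume that $I$ is bounded or equal to $\R$, since two points of a half-line lie in a bounded subinterval.

In the \emph{torque model} the pivot is fixed, and for a constant vector $b\in\R^n$,
\[
Q=\T^n,\qquad K=\tfrac12\dot\theta^TM\dot\theta,\qquad \alpha=\sum_{i=1}^n b_i\,d\theta_i .
\]
Up to a constant factor in the control, the system of \cite{Cai} is the case $n=2$, $D=0$, $b=-(m_1,m_2)$.

\section{Classical results from geometric control theory}

Let $\F=\{X_0,X_1\}$ be a pair of analytic vector fields on a connected analytic manifold $V$, and consider
\begin{equation}\label{eq:aff}
\dot z=X_0(z)+uX_1(z).
\end{equation}
Write $\Lie_z(\F)$ for the space of values at $z$ of the Lie algebra generated by $\F$, and put
\[
\Omega(\F)=\{z\in V:\ \Lie_z(\F)=T_zV\}.
\]
This set is open. It does not change when $X_0$ is replaced by $X_0+\varphi X_1$ with $\varphi$ an analytic function. The family is \emph{bracket-generating} if $\Omega(\F)=V$. The \emph{orbit} of a point is the set obtained from it by following the fields of $\F$ forwards and backwards. Proofs of the next three results can be found in \cite{AS,Jur}.

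\begin{theorem}[Hermann--Nagano]\label{thm:HN}
Every orbit is an immersed analytic submanifold, with tangent space $\Lie_z(\F)$ at each of its points $z$.
\end{theorem}

Consequently $\Omega(\F)$ and its complement are invariant under the flows of $X_0$ and $X_1$, and under the trajectories of \eqref{eq:aff}.

\begin{theorem}[Krener]\label{thm:Kr}
Let $z\in\Omega(\F)$ and $T>0$. There are constants $u_1,\dots,u_k$ such that
\[
(\tau_1,\dots,\tau_k)\longmapsto e^{\tau_k(X_0+u_kX_1)}\circ\dots\circ e^{\tau_1(X_0+u_1X_1)}(z)
\]
is a submersion at some point with all $\tau_j>0$ and $\sum\tau_j<T$. The same is true with time reversed.
\end{theorem}

A complete vector field $X$ is \emph{Poisson stable} if every nonempty open set $O$ meets $e^{tX}(O)$ for arbitrarily large $t$. By Poincar\'e's theorem, this is so if $X$ preserves a volume form and $V$ is a union of invariant open sets of finite volume.

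\begin{proposition}[Lobry \cite{Lob}, Bonnard \cite{Bon}]\label{prop:rec}
Suppose that $\F$ is bracket-generating, that $X_0+uX_1$ is complete for each constant $u$, and that $X_0$ is Poisson stable. Then, for every $\eps>0$, any point of $V$ can be steered to any other by a piecewise constant control with $|u|\le\eps$.
\end{proposition}

\section{Controllability analysis}

Give $Q$ the Riemannian metric for which $K=\frac12|\dot q|^2$. Equation \eqref{eq:EL} becomes
\begin{equation}\label{eq:cov}
\nabla_{\dot q}\dot q=-\grad U-R\dot q+uY,
\end{equation}
where $Y$ and $R\dot q$ are the vectors dual to $\alpha$ and $D\dot q$. For a vector field $A$ on $Q$, let $A^{\mathrm v}=\sum A^i\,\p/\p\dot q^i$ be its vertical lift. Then \eqref{eq:cov} is a system $\dot z=Z+uY^{\mathrm v}$ on $TQ$, and we set $\Omega=\Omega(\{Z,Y^{\mathrm v}\})$.

For functions on $Q$ write $\Gamma(h,k)=\langle\grad h,\grad k\rangle$. Let $\cS$ be the smallest vector space of functions that contains $|Y|^2$ and is stable under
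\[
h\mapsto Yh,\qquad (h,k)\mapsto\Gamma(h,k).
\]
Define
\[
\Qr=\{q\in Q:\ \alpha_q\text{ and the }dh_q,\ h\in\cS,\text{ span }T_q^*Q\}.
\]
This set depends neither on $g$ nor on $D$. If it is not empty, its complement lies in the zero set of a nonzero analytic determinant, so $\Qr$ is open, dense and of full measure.

We first prove a conditional statement. It combines three known devices: the symmetric product, as used by Lewis and Murray \cite{LM}; a confining feedback, as used by Sarychev \cite{Sar}; and the rescaling of time that Coron \cite{Cor} employs for fluid equations.

\begin{theorem}\label{thm:crit}
In either model, suppose that $\Qr\ne\emptyset$. Then $T\Qr\subset\Omega$, and the following hold for all $z_0,z_1\in\Omega$.
\begin{enumerate}
\item[(a)] For every $T>0$, some control steers $z_0$ to $z_1$ in time exactly $T$.
\item[(b)] Let $D=0$ and, in the cart model, $I=\R$. For every $\eps>0$, some control with $|u|\le\eps$ steers $z_0$ to $z_1$.
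\end{enumerate}
\end{theorem}

\begin{pf}
\emph{Step 1: brackets.} For vector fields $A,B$ on $Q$, a computation in coordinates shows that $[Z,B^{\mathrm v}]$ projects onto $-B$ and that
\[
[A^{\mathrm v},[Z,B^{\mathrm v}]]=(\nabla_AB+\nabla_BA)^{\mathrm v}.
\]
Gravity and friction do not contribute, because they are affine in the velocity. If $A$ and $B$ are locally gradients, as $Y$ is, then $\nabla_AB+\nabla_BA=\grad\langle A,B\rangle$. Hence the Lie algebra generated by $Z$ and $Y^{\mathrm v}$ contains $(\grad h)^{\mathrm v}$ for all $h\in\cS$. Over $\Qr$ these fields and $Y^{\mathrm v}$ span the vertical space, and their brackets with $Z$ span a complement. So $T\Qr\subset\Omega$. In the same way $T\Qr\subset\Omega_0$, where $\Omega_0$ denotes the set $\Omega$ of the system with $g=0$ and $D=0$.

\medskip
\emph{Step 2: recurrence.} In this step $D=0$ and $g\ge0$. Fix $\eps>0$. Put $W=0$ in the torque model. In the cart model put
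\[
W(x)=\frac{\eps}{2}\sqrt{1+x^2}\ \text{ if } I=\R,\qquad
W(x)=\frac1{(x-x_-)(x_+-x)}\ \text{ if } I=(x_-,x_+).
\]
The feedback $u=\tilde u-W'$ leaves $\Omega$ unchanged and adds $W$ to the potential. The energy $E=K+U+W$ has compact sublevel sets in $TQ$. Since $|Y|$ is bounded,
\[
|\dot E|=|\tilde u\,\alpha(\dot q)|\le C|\tilde u|\sqrt K ,
\]
so constant values of $\tilde u$ give complete vector fields. For $\tilde u=0$ the flow preserves $E$ and the Liouville volume. Proposition \ref{prop:rec} therefore applies to each connected component of $\Omega$: any point of it can be steered to any other by a piecewise constant $\tilde u$ with $|\tilde u|\le\eps/2$.

\medskip
\emph{Step 3: $\Omega_0$ is connected.} For $q\in\Qr$, the fibre $T_qQ$ lies in one component of $\Omega_0$. Two points of $\Qr$ in a geodesically convex ball determine the same component, because they are joined by a geodesic and $\Omega_0$ is invariant under the geodesic flow. Any two points of $Q$ are linked by a finite chain of overlapping convex balls, and every overlap meets $\Qr$. Thus $T\Qr$ lies in one component. Since $T\Qr$ is dense, there is no other component.

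\medskip
\emph{Step 4: rescaling.} Suppose that $z_j=(q_j,v_j)\in T\Qr$ for $j=0,1$. Consider the systems
\begin{equation}\label{eq:eta}
\nabla_{q'}q'=-\eta^2\grad U-\eta Rq'+(\tilde u-W')Y,\qquad \eta\in\R .
\end{equation}
For $\eta=0$, apply Theorem \ref{thm:Kr} at $(q_0,0)\in\Omega_0$. By Steps 2 and 3, the resulting endpoint can be steered to $(q_1,0)$. Concatenation gives control values $\tilde u_1,\dots,\tilde u_k$ and durations $\tau^0\in(0,\infty)^k$ which steer $(q_0,0)$ to $(q_1,0)$. The endpoint is a submersive function of the durations at $\tau^0$, since the appended flows are diffeomorphisms.

Let $\Phi(\tau,\eta)$ be the endpoint of the solution of \eqref{eq:eta} with these control values, durations $\tau$ and initial state $(q_0,\eta v_0)$. The map $\Phi$ is defined and smooth near $(\tau^0,0)$. The implicit function theorem gives a smooth curve $\tau(\eta)$, with $\tau(0)=\tau^0$, such that
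\[
\Phi(\tau(\eta),\eta)=(q_1,\eta v_1).
\]
Let $q_\eta$ be the corresponding solution. For small $\eta>0$, the curve $t\mapsto q_\eta(t/\eta)$ stays in $Q$ and solves \eqref{eq:cov} with
\begin{equation}\label{eq:size}
u=\eta^{-2}(\tilde u-W').
\end{equation}
It joins $z_0$ to $z_1$ in time $\eta\sum_j\tau_j(\eta)$. By continuity, every sufficiently small positive time is obtained.

The same holds for loops from $z_1$ to itself. For a large integer $N$, one transfer followed by $N-1$ loops, each of duration $T/N$, takes time exactly $T$.

\medskip
\emph{Step 5: conclusion.} Let $z_0,z_1\in\Omega$. By Theorem \ref{thm:Kr} and the density of $T\Qr$, we can steer $z_0$ to a point of $T\Qr$, and some point of $T\Qr$ to $z_1$, each in time less than $T/3$. Step 4 joins these two points in the remaining time. This proves (a).

In particular $\Omega$, being invariant, is connected. Step 2 now gives (b), because $|W'|\le\eps/2$ in that case.\bbox
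\end{pf}

We can now state the main results.

\begin{theorem}\label{thm:cart}
Consider the cart model with any $n\ge1$ and any positive $m_0,\dots,m_n$, $r_1,\dots,r_n$ and $g$.
\begin{enumerate}
\item[(a)] Let the friction matrix $D$, the open interval $I$ and the time $T>0$ be arbitrary. Any state in $T(I\times\T^n)$ can be steered to any other in time exactly $T$, with $x(t)\in I$ throughout.
\item[(b)] Let $D=0$, $I=\R$ and $\eps>0$. Any state can be steered to any other, in some finite time, by a force with $|u|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:torque}
Consider the torque model with any $n\ge1$, any positive masses, lengths and $g$, any friction matrix $D$, and $b_1+\dots+b_n\ne0$. Then $\Omega$ is open, dense and of full measure. Any state in $\Omega$ can be steered to any other in any prescribed time $T>0$. If $D=0$, this can also be done in free time with $|u|\le\eps$, for every $\eps>0$. For $n\le2$, the set $\Omega$ is the whole state space.
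\end{theorem}

By Theorem \ref{thm:crit}, Theorem \ref{thm:cart} follows from Lemmas \ref{lem:vert} and \ref{lem:BG} below, and Theorem \ref{thm:torque} follows from Lemmas \ref{lem:gen} and \ref{lem:two}.

We shall view the chain with fixed pivot as the submanifold
\begin{equation}\label{eq:emb}
\{(P_1,\dots,P_n):\ |P_i-P_{i-1}|=r_i,\ 1\le i\le n\}\subset(\R^2)^n .
\end{equation}
The Euclidean metric $\sum m_i|dP_i|^2$ induces the metric $M$ on it. Let $\Gamma_M$ be the operation $\Gamma$ of this metric.

\begin{lemma}\label{lem:G}
There is a positive analytic function $\kappa$ on $\T^n$ such that
\[
\Gamma_M(G,G)=\mu_1-\kappa\sin^2\theta_1 .
\]
For the metric $M$, one has $\grad G=r_1^{-1}\cos\theta_1\,\p_{\theta_1}$ wherever $\sin\theta_1=0$, and $\grad U$ is a nonzero multiple of $\p_{\theta_1}$ wherever $\cos\theta_1=0$.
\end{lemma}

\begin{pf}
Take $P_0=0$. Then $G$ is the restriction to \eqref{eq:emb} of a linear function, whose gradient is the horizontal translation $\mathbf t=((1,0),\dots,(1,0))$. We have $|\mathbf t|^2=\mu_1$, and $\grad G$ is the tangential part of $\mathbf t$.

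The differentials of the functions $|P_i-P_{i-1}|$ are independent, and their values on $\mathbf t$ are $\sin\theta_1,0,\dots,0$. Hence the normal part of $\mathbf t$ has squared length $\kappa\sin^2\theta_1$, where $\kappa>0$ is the first diagonal entry of the inverse of their Gram matrix.

If $\sin\theta_1=0$, then $\p P_i/\p\theta_1=(r_1\cos\theta_1,0)$ for all $i$, which gives the formula for $\grad G$. Finally, adding $\pi/2$ to all the angles is an isometry which pulls $gG$ back to $U$.\bbox
\end{pf}

The next lemma is proved by removing one link at a time, so no determinant of brackets has to be computed.

\begin{lemma}\label{lem:vert}
In the cart model, $\Qr$ contains $I\times\{0,\pi\}^n$.
\end{lemma}

\begin{pf}
Fix $\theta^*\in\{0,\pi\}^n$. Call an algebra $\cR$ of analytic germs at $\theta^*\in\T^n$ \emph{saturated} if it contains the constants, the inverses of its elements that do not vanish at $\theta^*$, and $\Gamma_M(h,k)$ for all $h,k\in\cR\cup\{G\}$. We claim that the differentials of the elements of a saturated algebra span $T^*_{\theta^*}\T^n$, and argue by induction on $n$.

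By Lemma \ref{lem:G}, $\cR$ contains $\kappa\sin^2\theta_1$. Hence it contains
\[
\chi=\Gamma_M(G,\kappa\sin^2\theta_1)
=\sin\theta_1\,\bigl[2\kappa\cos\theta_1\,\Gamma_M(G,\theta_1)+\sin\theta_1\,\Gamma_M(G,\kappa)\bigr].
\]
By the same lemma, the square bracket equals $2\kappa/r_1\neq0$ at $\theta^*$. So $\chi$ is a local defining function, with nonzero differential, of the hypersurface $N=\{\theta_1=\theta_1^*\}$. This proves the claim for $n=1$.

For $n>1$, the manifold $N$ with its induced metric is the configuration space of the links $2,\dots,n$ with fixed pivot $P_1$, and $G|_N$ is the function $G$ of that shorter chain. Gradients on $N$ are orthogonal projections, so its operation $\Gamma_N$ is given by
\[
\Gamma_N(h|_N,k|_N)=\left.\left(\Gamma_M(h,k)-\frac{\Gamma_M(h,\chi)\,\Gamma_M(k,\chi)}{\Gamma_M(\chi,\chi)}\right)\right|_N .
\]
For $h,k\in\cR\cup\{G\}$, the expression in parentheses belongs to $\cR$. Thus $\cR|_N$ is saturated for the shorter chain, and its differentials span $T^*_{\theta^*}N$ by induction. Together with $d\chi$, this proves the claim.

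Now return to the cart, where $Y=\grad x$ and the elements of $\cS$ depend only on $\theta$. Let $\cR$ consist of the germs of rational expressions in elements of $\cS$ whose denominators do not vanish at $\theta^*$. The differentials of $\cR$ and of $\cS$ span the same space at $\theta^*$. By the Leibniz rule, $\Gamma(h,k)\in\cR$ for all $h,k\in\cR\cup\{x\}$.

Put $\sigma=m_0+\mu_1-\Gamma_M(G,G)>0$. Block inversion of the inertia matrix gives, for functions $h,k$ of $\theta$,
\begin{gather*}
\Gamma(x,x)=\frac1\sigma,\qquad \Gamma(x,h)=-\frac{\Gamma_M(G,h)}{\sigma},\\
\Gamma(h,k)=\Gamma_M(h,k)+\frac{\Gamma_M(G,h)\,\Gamma_M(G,k)}{\sigma}.
\end{gather*}
These identities show in turn that $\Gamma_M(G,G)$, $\Gamma_M(G,h)$ and $\Gamma_M(h,k)$ belong to $\cR$ whenever $h,k\in\cR$. So $\cR$ is saturated. Since $\alpha=dx$, the claim completes the proof.\bbox
\end{pf}

To pass from the vertical configurations to all states we minimize the energy over the exceptional set. This is a variant of the damping argument of Jurdjevic and Quinn \cite{JQ}.

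\begin{lemma}\label{lem:BG}
In the cart model, the family $\{Z,Y^{\mathrm v}\}$ is bracket-generating.
\end{lemma}

\begin{pf}
The assertion is local, so we may take $I=\R$. Suppose that $B=TQ\setminus\Omega$ is not empty. It is closed and invariant under translations in $x$. Hence $E=K+U$ attains its minimum over $B$ at some state $z$.

Along the trajectory of $Z$ from $z$ we have $\dot E=-\dot q^TD\dot q\le0$. The velocity is therefore bounded, and the trajectory exists for all $t\ge0$. It remains in $B$ by Theorem \ref{thm:HN}. So $E$ is constant along it, $D\dot q\equiv0$, and each of its points minimizes $E$ over $B$. The flow of $Y^{\mathrm v}$ also preserves $B$, so at each of these points
\[
0=Y^{\mathrm v}E=\langle Y,\dot q\rangle=\dot x .
\]

We have obtained a motion with no control force and no friction force, during which the cart is at rest. Let $\nu_i(t)$ be the tension of the $i$th rod, which is analytic in $t$, and put $\nu_{n+1}=0$. Newton's equations are
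\[
m_0\ddot x=\nu_1\sin\theta_1,\qquad
m_i\ddot P_i=-\nu_i\,e(\theta_i)+\nu_{i+1}\,e(\theta_{i+1})-m_i\,(0,g).
\]
Suppose that $P_{i-1}$ is at rest and $\nu_i\sin\theta_i\equiv0$, as is the case for $i=1$. Adding the equations of the bobs $i,\dots,n$ gives
\[
\sum_{j\ge i}m_j\ddot P_j=-\nu_i\,e(\theta_i)-\mu_i\,(0,g).
\]
If $\nu_i\equiv0$, the centre of mass of these bobs falls freely for all $t\geq0$, which is impossible. By analyticity, $\sin\theta_i\equiv0$. Hence $P_i$ is at rest, and for $i<n$ the horizontal component of its equation gives $\nu_{i+1}\sin\theta_{i+1}\equiv0$.

By induction all the rods are vertical. Lemma \ref{lem:vert} and Theorem \ref{thm:crit} then give $z\in T\Qr\subset\Omega$, a contradiction.\bbox
\end{pf}

For the torque model we use the topology of the torus in place of the induction on links. The next lemma was suggested by results on singular Riemannian foliations of aspherical manifolds, see \cite{FGLT}. Its proof does not rely on them.

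\begin{lemma}\label{lem:top}
Let $\T^d$, $d\ge1$, carry an analytic Riemannian metric, and let $\cS$ be a vector space of analytic functions stable under its operation $\Gamma$. If some $f\in\cS$ has a strict local minimum, then the differentials of $\cS$ span the cotangent space at some point.
\end{lemma}

\begin{pf}
Write $d\cS_q=\{dh_q:h\in\cS\}$, and suppose that the maximal dimension $k$ of this space is less than $d$. Call $q$ \emph{generic} if the dimension at $q$ is $k$. Generic points form an open dense set of full measure. Let $\cH$ be the closed set of covectors $p$ such that
\begin{equation}\label{eq:wedge}
p\wedge dh_1\wedge\dots\wedge dh_k=0\qquad\text{for all }h_1,\dots,h_k\in\cS .
\end{equation}
Its fibre over a generic point $q$ is $d\cS_q$.

We first show that a geodesic whose initial momentum is a multiple of $df$ has its momentum in $\cH$ at all times. Near a generic point there are coordinates $(h_1,\dots,h_k,y)$, with $h_i\in\cS$, in which no element of $\cS$ depends on $y$. In particular the functions $\Gamma(h_i,h_j)$ do not depend on $y$. Hamilton's equations for geodesics therefore preserve the set $\{p_y=0\}$, which is $\cH$ in this chart. If the geodesic starts at a generic point, it follows that \eqref{eq:wedge} holds for small times, and so for all times by analyticity. The assertion for other starting points follows by continuity.

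Lift the metric and the functions to $\R^d$. Choose a closed ball around a strict local minimum $a$, on whose boundary $f>f(a)$. Choose a regular value $c$ strictly between $f(a)$ and the minimum of $f$ on that boundary. The part $N$ of the ball where $f\le c$ is a compact domain with smooth boundary. Let $\rho$ be the Riemannian distance to $N$. It is a proper Lipschitz function.

If $\rho$ is differentiable at $q\notin N$, then $d\rho_q$ is the final momentum of a unit speed shortest geodesic from $N$ to $q$. This geodesic leaves $\p N$ orthogonally, so its initial momentum is a multiple of $df$. In the interior of $N$ we have $d\rho=0$. Consequently
\begin{equation}\label{eq:rho}
d\rho_q\in d\cS_q\qquad\text{for almost every }q\in\R^d .
\end{equation}

Take a smooth compactly supported function $\psi\ge0$ on $\R$ which is positive on $\rho([0,2\pi]^d)$, and define
\[
\Psi(q)=\frac{\sum_{\ell}\psi(\rho(q-\ell))\,\ell}{\sum_{\ell}\psi(\rho(q-\ell))},
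\qquad \ell\in2\pi\mathbb Z^d .
\]
The sums are locally finite and $\Psi(q+\ell)=\Psi(q)+\ell$. So $\Psi:\R^d\to\R^d$ is Lipschitz and at bounded distance from the identity, and by Brouwer's theorem it is onto. On the other hand, \eqref{eq:rho} and the periodicity of $\cS$ show that its differential has rank at most $k<d$ almost everywhere. By the area formula its image has measure zero, a contradiction.\bbox
\end{pf}

\begin{lemma}\label{lem:gen}
In the torque model, if $b_1+\dots+b_n\ne0$, then $\Qr\ne\emptyset$.
\end{lemma}

\begin{pf}
For $n=1$ we have $\Qr=Q$, so let $n\ge2$. The rotation field $\xi=\sum\p_{\theta_i}$ preserves the metric and $\alpha$. Hence the elements of $\cS$ are functions of the relative angles $\theta_{i+1}-\theta_i$. On such functions, $\Gamma$ is the operation of the quotient metric on $\T^{n-1}$. Since $\alpha(\xi)\ne0$, it is enough by Lemma \ref{lem:top} to prove that $f=|Y|^2$ has only finitely many global minimizers up to rotation.

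The norm of a covector on \eqref{eq:emb} is the least norm of its extensions to the ambient space. Write an extension as $\sum_i\Lambda_i\cdot d(P_i-P_{i-1})$ with $\Lambda_i\in\R^2$. With $\Lambda_{n+1}=0$ and $\beta_i=b_i/r_i$, we obtain
\begin{equation}\label{eq:dual}
f(\theta)=\min\left\{\sum_{i=1}^n\frac{|\Lambda_i-\Lambda_{i+1}|^2}{m_i}\ :\ \Lambda_i\cdot e'(\theta_i)=\beta_i,\ 1\le i\le n\right\}.
\end{equation}

The positive definite form
\[
\cE(\lambda)=\sum_{i=1}^n\frac{(\lambda_i-\lambda_{i+1})^2}{m_i},\qquad\lambda_{n+1}=0,
\]
has a unique minimizer $\lambda^*$ on the convex set $\{\lambda\in\R^n:\lambda_i\ge|\beta_i|\}$. All of $\lambda_1^*,\dots,\lambda_n^*$ are positive. Indeed, they are not all zero, and increasing a zero entry adjacent to a positive one would decrease $\cE$.

If $\Lambda$ satisfies the constraints in \eqref{eq:dual}, then $|\Lambda_i|\ge|\beta_i|$, and so
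\[
\sum_{i=1}^n\frac{|\Lambda_i-\Lambda_{i+1}|^2}{m_i}\ \ge\ \cE(|\Lambda_1|,\dots,|\Lambda_n|)\ \ge\ \cE(\lambda^*).
\]
Because the $\lambda_i^*$ are positive, equality holds throughout exactly when $\Lambda_i=\lambda_i^*w$ for a single unit vector $w$. For such $\Lambda$ the constraints read
\[
w\cdot e'(\theta_i)=\beta_i/\lambda_i^*\in[-1,1],\qquad 1\le i\le n .
\]
For a given $w$, each of these equations has one or two solutions $\theta_i$. Thus $\min f=\cE(\lambda^*)$. A rotation fixes the direction $w$, so there are at most $2^n$ minimizers up to rotation.\bbox
\end{pf}

\begin{lemma}\label{lem:two}
In the torque model with $n\le2$ and $b_1+\dots+b_n\ne0$, the family $\{Z,Y^{\mathrm v}\}$ is bracket-generating.
\end{lemma}

\begin{pf}
For $n=1$ we have $\Qr=Q$, so let $n=2$. By Lemma \ref{lem:gen}, rotation invariance and analyticity, $Q\setminus\Qr$ is a finite union of circles $\{\theta_2-\theta_1=\mathrm{const}\}$. The closed set $B=TQ\setminus\Omega$ lies over these circles. It is invariant under $Z$, so all its velocities are multiples of $\xi=\p_{\theta_1}+\p_{\theta_2}$.

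Suppose that $B$ contains a state over $q$. By invariance under $Y^{\mathrm v}$, the nonzero vector $Y(q)$ is a multiple of $\xi$, and $B$ contains $(q,s\xi)$ for every $s\in\R$. The projection of $B$ is therefore the closed set $\{q:(q,0)\in B\}$. Following $Z$ from $(q,\xi)$ in both directions shows that this projection is also open in the union of the circles. So it contains a whole circle, and in particular a point with $\theta_1=\pi/2$.

The free motion from rest at this point stays on the circle, so $\grad U$ is a multiple of $\xi$ there. This contradicts Lemma \ref{lem:G}. Hence $B$ is empty.\bbox
\end{pf}

\section{Concluding remarks}

The proof also gives the order of the force needed for a fast transfer. Fix two states $(q_0,v_0),(q_1,v_1)\in T\Qr$ with $q_0\ne q_1$. By Lemma \ref{lem:vert}, this covers the swing-up of the chain on the cart from the hanging to the upright equilibrium. In \eqref{eq:size} the factor $\tilde u-W'$ remains bounded as $\eta\to0$, and $\eta$ is comparable with the transfer time $T$. So $\sup|u|=O(T^{-2})$ is enough as $T\to0$. Conversely, $|Y|$ and $|\grad U|$ are bounded and friction is dissipative, so \eqref{eq:cov} implies
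\[
\operatorname{dist}(q_0,q_1)\le|v_0|\,T+C\,(1+\sup|u|)\,T^2 .
\]
The order $T^{-2}$ is therefore optimal.

Along our trajectories $\ddot x$ is piecewise continuous. Hence Theorem \ref{thm:cart}(a) also holds when the acceleration of the cart is taken as the control.

Several hypotheses cannot be dropped. If $g=0$ and $D=0$, a horizontal chain at rest relative to the cart stays horizontal under every force. If $D$ is positive definite, a bounded control keeps the energy bounded, so Theorem \ref{thm:cart}(b) fails. In the torque model with $D=0$ and $\sum b_i=0$, the angular momentum about the pivot changes at a bounded rate whatever the control, so transfers in arbitrary time are impossible in general.

One question is left open. For the torque model with $n\ge3$, we have not determined whether the closed null set $TQ\setminus\Omega$ is always empty. For the cart model there is no exceptional set, whatever the number of links.

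\end{document}
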